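# Block SOR for Strictly Copositive Second-Order Cone Complementarity Problems: Overrelaxation Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hayashi, Yamaguchi, Yamashita and Fukushima gave a block successive overrelaxation (SOR) method with two parameters $(\omega,\gamma)$ for the symmetric affine second-order cone complementarity problem, and proved its convergence for positive definite matrices. We ask for which parameters it works when the matrix is only strictly copositive on the cone. A subproblem may then have several solutions, and we select one whose multiplier is at least a certain spectral threshold. We show that this is always possible when the subproblem matrix is strictly copositive. Under this rule, we find a condition on the splitting of a diagonal block, weaker than regularity, that is necessary and sufficient for convergence regardless of the off-diagonal blocks. We then prove that the SOR method converges on every strictly copositive problem with a nonsingular splitting matrix if and only if $\gamma=1$ and $1<\omega<2$. For every other pair, including the Gauss–Seidel choice, it fails from an open set of initial points on a problem with at most six variables.

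**Keywords:** Second-order cone complementarity problem; Matrix splitting; Successive overrelaxation; Copositive matrix

## 1 Introduction

Let $\mathcal K^l=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}\mid x_1\ge\|x_2\|\}$ be the second-order cone, and let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}\subset\mathbb R^n$. Given a symmetric matrix $M$ and a vector $q$, we consider the second-order cone complementarity problem SOCCP$(q,M,\mathcal K)$:

$$\text{Find } z\in\mathcal K\ \text{ such that }\ Mz+q\in\mathcal K,\quad z^T(Mz+q)=0. \tag{1.1}$$

Its solutions are the stationary points of $\theta(z):=\frac12z^TMz+q^Tz$ on $\mathcal K$. A square matrix $X$ is *strictly copositive* on a cone if $x^TXx>0$ for every nonzero $x$ in that cone. We write $X\succ O$ if this holds for all $x\neq0$. Neither notion requires symmetry.

A matrix splitting method writes $M=B+C$ and takes $z^{k+1}$ to be a solution of SOCCP$(q+Cz^k,B,\mathcal K)$. The splitting is *regular* if $B-C\succ O$. Hayashi, Yamaguchi, Yamashita and Fukushima [5] extended the theory for the linear complementarity problem (LCP) [3] to (1.1). They showed that, for a strictly copositive $M$ and a regular splitting with solvable subproblems, the iterates are bounded and accumulate only at solutions. They also constructed a block SOR method. Its matrix $B$ is block lower triangular, with $B_{ij}=M_{ij}$ for $i>j$ and

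$$B_{ii}=\begin{pmatrix}\omega^{-1}a_1&0^T\\ \gamma a_2&\omega^{-1}A_3\end{pmatrix},\quad\text{where}\quad M_{ii}=\begin{pmatrix}a_1&a_2^T\\ a_2&A_3\end{pmatrix},\quad \omega>0,\ \gamma\ge0. \tag{1.2}$$

If $n_i=1$, this means $B_{ii}=\omega^{-1}M_{ii}$. For this concrete method, however, they assumed $M\succ O$. Zhang and Yang [14] later proved linear convergence for positive definite $M$ and proposed a variant with triangular subproblems.

The gap between the two assumptions does not arise for point SOR on the LCP. There, strict copositivity makes the diagonal of $M$ positive, so the splitting is regular for all $0<\omega<2$. On a second-order cone, $A_3$ may have a negative eigenvalue, as in $\operatorname{diag}(9,-1)$. Then no choice of $(\omega,\gamma)$ makes (1.2) regular.

The usual remedy for such difficulties is to add a proximal term or a diagonal shift [1, 4, 13]. Without one, even exact cyclic minimization of a nonconvex function can fail, as Powell showed [11]. One might expect overrelaxation to make matters worse.

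We show that the opposite is true. We use a selection rule that, for (1.2), asks the matrix factorized in the subproblem solver of [5] to be positive semidefinite. Our results are as follows.

- Every subproblem with a strictly copositive matrix, symmetric or not, has a solution obeying the rule (Theorem 2.1).
- For block triangular splittings with strictly copositive diagonal blocks $B_{ii}$, a condition that we call $\mathcal K$-regularity gives convergence of the whole sequence whenever $M$ is strictly copositive (Theorem 3.1). For every block that violates it, suitable off-diagonal blocks produce a cycle (Theorem 3.2).
- For $\gamma=1$ and $0<\omega<2$, a strictly copositive block whose $A_3$ has a negative eigenvalue is $\mathcal K$-regular exactly when $\omega>1$. The same threshold governs the classical block SOR and its triangular variant (Theorem 4.1).
- The method (1.2) converges for all strictly copositive $M$ with $B$ nonsingular if and only if $\gamma=1$ and $1<\omega<2$ (Theorem 6.1).

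Section 2 introduces the selection rule, and Section 3 proves the convergence criterion. Section 4 applies it to SOR, and Section 5 shows how to solve the subproblems. Section 6 gives counterexamples for the remaining parameters, and Section 7 concludes.

## 2 Admissible solutions and the splitting method

Let $J:=\operatorname{diag}(1,-1,\dots,-1)\in\mathbb R^{l\times l}$. A nonzero $z\in\mathcal K^l$ solves SOCCP$(r,G,\mathcal K^l)$ if and only if

$$Gz+r=sJz,\qquad s\,z^TJz=0 \tag{2.1}$$

for some $s\ge0$. We call this $s$ the *multiplier* of $z$. It equals $\|Gz+r\|/\|z\|$. The point $z=0$ is a solution if and only if $r\in\mathcal K^l$.

**Definition 2.1** *The threshold of a strictly copositive matrix $G\in\mathbb R^{l\times l}$ is*

$$s_0(G):=\max\bigl(\{0\}\cup\{s\in\mathbb R\mid Gv=sJv\text{ for some real }v\text{ with }v^TJv<0\}\bigr).$$

*A solution of SOCCP$(r,G,\mathcal K^l)$ is admissible if it is zero or its multiplier is at least $s_0(G)$.*

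This imitates the lower bound on the multiplier in the trust region subproblem [8], but $G$ need not be symmetric. If $G\succ O$, then $s_0(G)=0$ and every solution is admissible.

We use two classical facts.

*S-lemma* [10]. Let $Y$ be symmetric with a positive eigenvalue. If $x^TXx>0$ for all $x\ne0$ with $x^TYx\ge0$, then $X-tY\succ O$ for some $t\ge0$. This strict form follows by applying the usual one to $X-\varepsilon I$. For $Y=J$, see also [7].

*Inertia theorem* [9]. If $Y$ is symmetric and $YX+X^TY\succ O$, then $X$ has no eigenvalue on the imaginary axis. Moreover, $X$ and $Y$ have the same number of eigenvalues with positive real part, counted with multiplicity.

**Lemma 2.1** *Let $G$ be strictly copositive on $\mathcal K^l$. The largest real eigenvalue $s_1$ of $JG$ exists, is algebraically simple, exceeds $s_0(G)$, and has an eigenvector in $\operatorname{int}\mathcal K^l$. Every real eigenvector $v$ for another eigenvalue satisfies $v^TJv<0$.*

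**Proof.** By the S-lemma, $G-\sigma J\succ O$ for some $\sigma\ge0$. Apply the inertia theorem to $X=JG-\sigma I$ and $Y=J$. It shows that $JG$ has exactly one eigenvalue $s_1$ with real part greater than $\sigma$, which must be real and simple. All others have real part less than $\sigma$. If $Gv=sJv$ with $v\ne0$ real, then

$$0<v^T(G-\sigma J)v=(s-\sigma)\,v^TJv.$$

All the assertions follow. ∎

Thus $s_0(G)$ is the largest of $0$ and the real eigenvalues of $JG$ other than $s_1$.

Solvability for strictly copositive matrices is classical [6]. The next theorem adds the best possible bound on the multiplier. Its proof follows the curve $-(G-sJ)^{-1}r$, which was used for uniquely solvable problems in [12, 15].

**Theorem 2.1** *If $G$ is strictly copositive on $\mathcal K^l$, then SOCCP$(r,G,\mathcal K^l)$ has an admissible solution for every $r$. For some $r\notin\mathcal K^l$, no solution has a multiplier greater than $s_0(G)$.*

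**Proof.** The case $l=1$ is immediate, so let $l\ge2$. Write $s_0=s_0(G)$, and let $v\in\operatorname{int}\mathcal K^l$ be an eigenvector of $JG$ for $s_1$. We may assume $r\notin\mathcal K^l$.

Suppose first that $r$ lies outside the range of $G-sJ$ for each real eigenvalue $s$ of $JG$, and put

$$z(s):=-(G-sJ)^{-1}r=(sI-JG)^{-1}Jr\neq0.$$

As $s$ approaches a real eigenvalue, $\|z(s)\|\to\infty$, and $z(s)/\|z(s)\|$ accumulates only at corresponding eigenvectors. Since $s_1$ is simple, we have $z(s)=cv/(s-s_1)+O(1)$ near $s_1$, with $c\ne0$.

If $c>0$, then $z(s)\in\operatorname{int}\mathcal K^l$ just to the right of $s_1$. On the other hand, $sz(s)\to Jr\notin\mathcal K^l$ as $s\to\infty$. Hence $z(s)\in\operatorname{bd}\mathcal K^l$ for some $s>s_1$, and this is an admissible solution.

If $c<0$, then $z(s)\in\operatorname{int}\mathcal K^l$ just to the left of $s_1$. If the curve meets $\operatorname{bd}\mathcal K^l$ for some $s\in(s_0,s_1)$, we are done. Otherwise it stays in $\mathcal K^l$ on this interval. Then $s_0$ is not an eigenvalue, because its eigenvectors would lie outside $\mathcal K^l$ by Lemma 2.1. Hence $s_0=0$, and $z(0)\in\mathcal K^l$ is an admissible solution.

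For a general $r\notin\mathcal K^l$, take $r^j\to r$ of the kind just treated, with admissible solutions $z^j$. These are bounded, since $(z^j)^TGz^j=-(r^j)^Tz^j$ and $G$ is strictly copositive. An accumulation point solves the problem for $r$, and it is nonzero because $r\notin\mathcal K^l$. The multipliers converge along the same subsequence, so this solution is admissible.

Finally, take $r=-(s_1-s_0)Jv$. For $s>s_0$ with $s\ne s_1$, the first equation in (2.1) forces $z=(s_1-s_0)v/(s_1-s)$, which violates the second. For $s=s_1$, the first equation is inconsistent because $s_1$ is algebraically simple. ∎

We can now state the method.

**Algorithm 2.1**

**Step 1.** *Choose splittings $M_{ii}=B_{ii}+C_{ii}$ with $B_{ii}$ strictly copositive on $\mathcal K^{n_i}$. Put $B_{ij}=M_{ij}$ for $i>j$, $B_{ij}=0$ for $i<j$, and $C=M-B$. Choose $z^0\in\mathcal K$ and set $k:=0$.*

**Step 2.** *For $i=1,\dots,m$, let $z_i^{k+1}$ be any admissible solution of SOCCP$(r_i^k,B_{ii},\mathcal K^{n_i})$, where*

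$$r_i^k:=q_i+\sum_{j<i}M_{ij}z_j^{k+1}+C_{ii}z_i^k+\sum_{j>i}M_{ij}z_j^k.$$

**Step 3.** *Increase $k$ by one and repeat Step 2.*

By Theorem 2.1, the algorithm is well defined. When every $B_{ii}\succ O$, it is the block method of [5].

## 3 A necessary and sufficient condition for convergence

The descent estimate in [5, Lemma 2.1] discards a nonnegative term. For admissible solutions, this term is large enough to compensate for some lack of regularity.

**Definition 3.1** *Let $A=G+H$ be symmetric, with $G$ strictly copositive on $\mathcal K^l$. The splitting $(G,H)$ is $\mathcal K$-regular if*

$$G-H-\sigma J\succ O,$$

*either with $\sigma=0$, or with $s_0(G)>0$ and some real $\sigma\le s_0(G)$.*

**Lemma 3.1** *Suppose that each $(B_{ii},C_{ii})$ is $\mathcal K$-regular, with constant $\sigma_i$. Put $d^k:=z^{k+1}-z^k$. Then, for all $k\ge1$,*

$$\theta(z^k)-\theta(z^{k+1})\ge\frac12\sum_{i=1}^m(d_i^k)^T(B_{ii}-C_{ii}-\sigma_iJ)\,d_i^k. \tag{3.1}$$

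**Proof.** Let $g:=Bz^{k+1}+Cz^k+q$. Then $g\in\mathcal K$, $g^Tz^{k+1}=0$ and $Mz^{k+1}+q=g+Cd^k$. Expanding $\theta$ at $z^{k+1}$ gives

$$\theta(z^k)-\theta(z^{k+1})=(z^k)^Tg+\tfrac12(d^k)^T(B-C)d^k.$$

The off-diagonal blocks of $B-C$ form a skew-symmetric matrix. It therefore suffices to prove, for $x=z_i^k$ and $y=z_i^{k+1}$, that

$$x^Tg_i\ge-\tfrac12\sigma_i(y-x)^TJ(y-x). \tag{3.2}$$

This is clear if $\sigma_i=0$. Otherwise $s_0(B_{ii})>0$. Since $k\ge1$, both $x$ and $y$ are admissible solutions of subproblems, so $x^TJx=y^TJy=0$. The right side of (3.2) then equals $\sigma_ix^TJy$, and $x^TJy\ge0$. If $y=0$, (3.2) follows from $x^Tg_i\ge0$. If $y\ne0$, then $g_i=sJy$ with $s\ge s_0(B_{ii})\ge\sigma_i$, and (3.2) follows again. ∎

To obtain convergence of the whole sequence, we use a theorem of Attouch, Bolte and Svaiter [2, Theorem 2.9] in the following form. Let $F$ be proper, lower semicontinuous, semialgebraic, and continuous on its closed domain. Suppose that a bounded sequence in the domain satisfies

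$$F(z^k)-F(z^{k+1})\ge\alpha\|z^{k+1}-z^k\|^2,\qquad \operatorname{dist}(0,\partial F(z^{k+1}))\le\beta\|z^{k+1}-z^k\|$$

for constants $\alpha,\beta>0$. Then it has finite length and converges to a critical point of $F$.

**Theorem 3.1** *Let $M$ be symmetric and strictly copositive on $\mathcal K$, and let each $(B_{ii},C_{ii})$ be $\mathcal K$-regular. For every $q$, every sequence generated by Algorithm 2.1 has finite length and converges to a solution $z^*$ of (1.1). Moreover, each nonzero block of $z^*$ satisfies*

$$(Mz^*+q)_i=s_i^*Jz_i^*\quad\text{with}\quad s_i^*\ge s_0(B_{ii}). \tag{3.3}$$

**Proof.** Let $F$ equal $\theta$ on $\mathcal K$ and $+\infty$ elsewhere. Lemma 3.1 gives the first inequality above for $k\ge1$. Strict copositivity makes $F$ coercive, so the sequence is bounded.

In the notation of the preceding proof, $-g$ is normal to $\mathcal K$ at $z^{k+1}$. Hence $Cd^k=Mz^{k+1}+q-g\in\partial F(z^{k+1})$, which gives the second inequality. The critical points of $F$ are the solutions of (1.1), so the first assertion follows. Passing to the limit in (2.1) gives (3.3). ∎

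The condition cannot be weakened for any block.

**Theorem 3.2** *Let $A=G+H$ be symmetric, with $A$ and $G$ strictly copositive on $\mathcal K^l$. Suppose that $(G,H)$ is not $\mathcal K$-regular. Then there are a vector $q$ and a symmetric matrix $M$, strictly copositive on $\mathcal K^l\times\mathcal K^l\times\mathcal K^l$ and with all $M_{ii}=A$, such that Algorithm 2.1 with $B_{ii}=G$ admits a sequence alternating between two points, neither of which solves (1.1).*

**Proof.** If $l=1$, then $A/G\ge2$. For $M=AI$ and $q_i=-A$, each coordinate alternates between $0$ and $A/G$, whereas its value at the solution is $1$. From now on let $l\ge2$, and write $T=G-H$ and $s_0=s_0(G)$.

We first find $d\ne0$ and $s\ge s_0$ such that

$$d^T(T-sJ)d=0,\qquad\text{and}\qquad s=0\ \text{ or }\ d^TJd\le0. \tag{3.4}$$

Suppose $s_0=0$, so that $T\not\succ O$. If $d^TTd=0$ for some $d\neq0$, take $s=0$. Otherwise $-T\succ O$, and we take any $d$ with $d^TJd<0$, together with $s=d^TTd/d^TJd>0$.

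Suppose $s_0>0$. No matrix $T-s_0J+tJ$ with $t\ge0$ is positive definite. By the S-lemma with $Y=-J$, some $d\ne0$ satisfies $d^TJd\le0$ and $d^T(T-s_0J)d\le0$. If the last inequality is an equality, take $s=s_0$. If it is strict, perturb $d$ so that $d^TJd<0$, and increase $s$ from $s_0$ until (3.4) holds.

Next, we write $d=a-b$ with

$$a,b\in\mathcal K^l\setminus\{0\},\qquad s\,a^TJa=s\,b^TJb=0. \tag{3.5}$$

If $s=0$, any $b$ far enough inside the cone will do. If $d^TJd=0$, we may assume $d\in\mathcal K^l$ and take $a=2d$, $b=d$. If $d^TJd<0$, put $w=d_2/\|d_2\|$ and take

$$a=\tfrac12(\|d_2\|+d_1)(1,w),\qquad b=\tfrac12(\|d_2\|-d_1)(1,-w).$$

We now construct $M$. Let $f:=(T-sJ)d$ and $S:=(fd^T-df^T)/\|d\|^2$. The matrix $S$ is skew-symmetric, and $Sd=f$ by (3.4).

The symmetric matrices $W$ with $x^TWy>0$ for all nonzero $x,y\in\mathcal K^l$ form an open set containing $\operatorname{diag}(1,0,\dots,0)$. Choose $W$ in this set with $a^TWd\ne0$ and $b^TWd\ne0$. This excludes only two hyperplanes. Define the symmetric matrix $M$ by

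$$M_{ii}=A,\qquad M_{12}=M_{23}=tW-\tfrac12S,\qquad M_{13}=tW+\tfrac12S.$$

For large $t$, each off-diagonal block defines a nonnegative bilinear form on $\mathcal K^l\times\mathcal K^l$. Hence $M$ is strictly copositive.

Put $z=(a,b,a)$, $z'=(b,a,b)$ and $\hat J=\operatorname{diag}(J,J,J)$. The three blocks of $(B-C-s\hat J)(z-z')$ are

$$f+M_{12}d-M_{13}d,\qquad M_{12}^Td-f-M_{23}d,\qquad M_{13}^Td-M_{23}^Td+f,$$

and all of them vanish. With $q:=s\hat Jz-Bz-Cz'$, we therefore have

$$Bz+Cz'+q=s\hat Jz,\qquad Bz'+Cz+q=s\hat Jz'.$$

By (3.5) and $s\ge s_0$, the steps $z'\to z$ and $z\to z'$ consist of admissible solutions.

Finally,

$$z_2^T(Mz+q)_2=b^T(M_{23}-H)d,\qquad (z_2')^T(Mz'+q)_2=-a^T(M_{23}-H)d.$$

Both numbers are nonzero for large $t$. A solution of (1.1) is complementary in each block, so neither point is a solution. ∎

The cycle in Theorem 3.2 may depend on the choice among several admissible solutions. The examples in Section 6 do not.

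## 4 Block SOR method

We treat several versions of SOR together. Divide the coordinates of $\mathcal K^l$ into consecutive groups. Write a symmetric matrix as $A=D+L+L^T$, where $D$ is block diagonal and $L$ is strictly block lower triangular for this division. Put

$$G=\omega^{-1}D+L,\qquad H=A-G. \tag{4.1}$$

A single group gives the classical choice $G=\omega^{-1}A$. The groups $\{1\}$ and $\{2,\dots,l\}$ give (1.2) with $\gamma=1$. Singleton groups give a triangular matrix, of the kind used in [14]. From now on, $\tau:=2/\omega-1$.

**Theorem 4.1** *Let $A$ be symmetric and strictly copositive on $\mathcal K^l$, and let $0<\omega<2$. Then the matrix $G$ in (4.1) is strictly copositive, and exactly one of the following cases occurs.*

(a) *$D$ is positive definite, and $(G,H)$ is $\mathcal K$-regular.*

(b) *$D$ is indefinite, and $(G,H)$ is $\mathcal K$-regular if and only if $\omega>1$.*

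(c) *$D$ is positive semidefinite and singular, and $(G,H)$ is not $\mathcal K$-regular.*

**Proof.** The case $l=1$ falls under (a), so let $l\ge2$. Consider the diagonal sign matrices $R$ that are constant on each group and equal to $+1$ on the first. They preserve $\mathcal K^l$, and $D$ is the average of the matrices $RAR$. Hence $D$ is strictly copositive. So is $G$, whose symmetric part is $\frac12(A+\tau D)$.

By the S-lemma, $D-\sigma J\succ O$ for some $\sigma$. Thus $D$ and $J$ can be diagonalized by one congruence:

$$V^TJV=J,\qquad V^TDV=\operatorname{diag}(\nu_1,-\nu_2,\dots,-\nu_l),\qquad \nu_1>\nu_2\ge\cdots\ge\nu_l.$$

The $\nu_j$ are the eigenvalues of $JD$, and $\nu_1>0$ by strict copositivity. The three cases correspond to $\nu_2<0$, $\nu_2>0$ and $\nu_2=0$, respectively.

The matrix $JG$ is block triangular with eigenvalues $\nu_j/\omega$. By Lemma 2.1,

$$s_0(G)=\max\{0,\nu_2\}/\omega.$$

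On the other hand, $G-H=\tau D+L-L^T$, so

$$G-H-\sigma J\succ O\iff \tau\nu_2<\sigma<\tau\nu_1.$$

If $\nu_2\le0$, only $\sigma=0$ is allowed, and it lies in this interval exactly when $\nu_2<0$. If $\nu_2>0$, the interval contains some $\sigma\le\nu_2/\omega$ exactly when $\tau<1/\omega$, that is, when $\omega>1$. ∎

**Corollary 4.1** *Let $M$ be symmetric and strictly copositive on $\mathcal K$. Split each $M_{ii}$ as in (4.1) with $1<\omega<2$, and assume that $B$ is nonsingular. Then every sequence generated by Algorithm 2.1 converges to a solution of (1.1) that satisfies (3.3).*

**Proof.** Each $M_{ii}$ is strictly copositive, and nonsingularity of $B$ excludes case (c). Apply Theorems 4.1 and 3.1. ∎

By Theorems 4.1(c) and 3.2, the nonsingularity assumption cannot simply be dropped. Neither can admissibility.

**Example 4.1** Let $\mathcal K=\mathcal K^2$, $M=\operatorname{diag}(9,-1)$, $q=(-8,0)$ and $B=\omega^{-1}M$, with $1<\omega<2$. Put $x=8/(9-\tau)$. Each of the points $(x,\pm x)$ solves the subproblem formed at the other, with multiplier $\tau<1/\omega=s_0(B)$. Neither solves (1.1).

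Condition (3.3) also gives the method a property that is lost when the $B_{ii}$ are shifted to be positive definite. After such a shift, every solution of (1.1) is a fixed point of the iteration.

**Example 4.2** Take the same $M$ with $q=(-8,-4/5)$. Problem (1.1) has three solutions:

| Solution | Multiplier | Type |
|---|---|---|
| $(11/10,\ 11/10)$ | $19/11$ | global minimizer |
| $(9/10,\ -9/10)$ | $1/9$ | strict local minimizer |
| $(8/9,\ -4/5)$ | $0$ | saddle point |

For $1<\omega<2$, the threshold $1/\omega$ exceeds $1/2$. Hence Algorithm 2.1 converges to the global minimizer from every initial point, including the other two solutions.

## 5 Solving subproblems

We show that an admissible solution for (1.2) comes from the same scalar equation as in [5, Section 4]. Let $l\ge2$, and let

$$G=\begin{pmatrix}b_1&0^T\\ b_2&B_3\end{pmatrix}$$

be strictly copositive, with $B_3$ symmetric.

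Testing $G$ on $(1,\pm w)$ with $\|w\|=1$ shows that $b_1I+B_3\succ O$. The eigenvalues of $JG$ are $b_1$ and those of $-B_3$. Hence $s_1=b_1$ and

$$s_0:=s_0(G)=\max\{0,-\lambda_{\min}(B_3)\}.$$

The eigenvector for $s_1$ is $(1,-h)$ with $h=(b_1I+B_3)^{-1}b_2$, so Lemma 2.1 gives $\|h\|<1$.

Write $r=(r_1,r_2)$ and $z=\lambda(1,w)$ with $\lambda>0$. The equation $Gz+r=sJz$ becomes

$$s=b_1+r_1/\lambda,\qquad E(\lambda)w=-(\lambda b_2+r_2), \tag{5.1}$$

where $E(\lambda):=\lambda(b_1I+B_3)+r_1I=\lambda(B_3+sI)$. Thus a nonzero solution is admissible exactly when $E(\lambda)$ is positive semidefinite. The inequality $s\ge s_0$ is equivalent to

$$\lambda\ge\lambda_L:=\max\{0,\,-r_1/(b_1-s_0)\}.$$

For $\lambda>\lambda_L$ we have $E(\lambda)\succ O$, and (5.1) defines a rational function $w(\lambda)$. Let $\psi_L\in[0,+\infty]$ be the limit of $\|w(\lambda)\|$ as $\lambda\downarrow\lambda_L$.

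**Proposition 5.1** *Let $r\notin\mathcal K^l$.*

(a) *If $\psi_L>1$, then $\|w(\lambda)\|=1$ has a root $\lambda>\lambda_L$. Each such root gives an admissible solution $\lambda(1,w(\lambda))$.*

(b) *If $\psi_L\le1$, then $\lambda_L>0$ and $w_L:=\lim_{\lambda\downarrow\lambda_L}w(\lambda)$ exists. The point $\lambda_L(1,w_L+\zeta)$ is an admissible solution, where $\zeta=0$ if $s_0=0$, and otherwise $\zeta\in\ker E(\lambda_L)$ is chosen with $\|w_L+\zeta\|=1$.*

**Proof.** Part (a) follows from (5.1) and the fact that $w(\lambda)\to-h$ as $\lambda\to\infty$.

For (b), note that $\psi_L=\|r_2\|/r_1>1$ if $r_1>0$, and $\psi_L=+\infty$ if $r_1=0$. Hence $r_1<0$ and $\lambda_L>0$. The rational function $w$ is bounded near $\lambda_L$, so its limit exists and satisfies (5.1) with $s=s_0$. If $s_0>0$, then $E(\lambda_L)$ is singular, so a suitable $\zeta$ exists. In either case (2.1) holds. ∎

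The safeguarded Newton iteration of [5] can therefore be retained, with one Cholesky factorization for each trial value of $\lambda$. The changes are the new lower bound $\lambda_L$ and case (b) with $s_0>0$, which corresponds to the hard case of [8].

## 6 Failure for all other parameters

The following four examples use the splitting (1.2). We repeatedly use the fact that a solution $z$ of (1.1) solves the subproblems formed at $z$. If those subproblems have unique solutions, then $z$ is a fixed point of the iteration.

**Example 6.1** ($\omega\ge2$) Let $n=1$, $M=1$ and $q=-1$. Then $z^{k+1}=\max\{0,z^k-\omega(z^k-1)\}$, so

$$|z^{k+1}-1|\ge\min\{1,|z^k-1|\}.$$

Unless $z^0=1$, the sequence stays away from the solution.

**Example 6.2** ($0<\omega<2$, $\gamma\ne1$) Let $\mathcal K=\mathcal K^2\times\mathcal K^2$ and $z=(x,y,t,u)$. Put $\bar\xi=(1-\gamma)/\tau$ and $\kappa=(3\gamma-1)\bar\xi/2$, and define

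$$M=\begin{pmatrix}1&\varepsilon&0&-\gamma\varepsilon\\ \varepsilon&\varepsilon^3&0&\kappa\varepsilon^2\\ 0&0&1&0\\ -\gamma\varepsilon&\kappa\varepsilon^2&0&\varepsilon^3\end{pmatrix},\qquad q=-M(1,0,1,0)^T.$$

For small $\varepsilon>0$, the matrices $M$, $B_{11}$ and $B_{22}$ are strictly copositive, and $\det B_{ii}>0$. In the basis $(1,1),(1,-1)$, each subproblem is a two-dimensional LCP whose matrix has positive principal minors. It therefore has exactly one solution [3, Theorem 3.3.7]. Uniqueness and strict copositivity make this solution continuous in the data.

Write $x=1+\varepsilon\xi$ and $t=1+\varepsilon\eta$, and mark the next iterate by $+$. The components of $g=Bz^++Cz+q$ are

$$\begin{aligned}
g_1&=\varepsilon\,[(\xi^+-\xi)/\omega+\xi+y-\gamma u],\\
g_2&=\varepsilon^2[\gamma\xi^++(1-\gamma)\xi+\kappa u]+\varepsilon^3[(y^+-y)/\omega+y],\\
g_3&=\varepsilon\,[(\eta^+-\eta)/\omega+\eta],\\
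g_4&=\varepsilon^2[-\gamma\xi^++\kappa y^+]+\varepsilon^3[(u^+-u)/\omega+u].
\end{aligned}$$

Suppose that $y=\rho x$ and $u=\rho t$ with $\rho=\pm1$. A point with $x^+,t^+>0$, $y^+=-\rho x^+$ and $u^+=-\rho t^+$ solves the subproblems provided that

$$g_1=\rho g_2>0,\qquad g_3=\rho g_4>0. \tag{6.1}$$

After division by $\varepsilon$, the two equations in (6.1) define an affine map $\Phi_\rho:(\xi,\eta)\mapsto(\xi^+,\eta^+)$ that depends continuously on $\varepsilon$ near $0$. At $\varepsilon=0$ it is the contraction

$$\xi^+=(1-\omega)\xi-\omega\rho(1-\gamma),\qquad \eta^+=(1-\omega)\eta.$$

This contraction sends $(\rho\bar\xi,0)$ to $(-\rho\bar\xi,0)$. At that point, the limiting values of $\rho g_2/\varepsilon^2$ and $\rho g_4/\varepsilon^2$ are

$$\kappa+(1-2\gamma)\bar\xi=\gamma\bar\xi-\kappa=\frac{(1-\gamma)^2}{2\tau}>0.$$

Let $U_\rho$ be closed discs of a common small radius centered at $(\rho\bar\xi,0)$. For all sufficiently small $\varepsilon>0$, it follows that (6.1) holds on $U_\rho$ and that $\Phi_\rho(U_\rho)\subset\operatorname{int}U_{-\rho}$.

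The iteration thus alternates between the two disjoint compact sets

$$Z_\rho=\{(x,\rho x,t,\rho t)\mid(\xi,\eta)\in U_\rho\}.$$

They contain no fixed point, and hence no solution. By continuity and the strict inequalities in (6.1), every point of $\mathcal K$ close enough to $Z_1$ is mapped into $Z_{-1}$.

**Example 6.3** ($0<\omega<1$, any $\gamma$) Here $\tau>1$. Let $\mathcal K=\mathcal K^3$, $z=(x,y,u)$ and $\alpha=2\tau$. For $c\in(0,1)$, define

$$M=\operatorname{diag}(\alpha,-1,\alpha),\qquad q=-(\alpha-\tau,\ 0,\ (\alpha+\tau)c).$$

Then $M$ is strictly copositive and $B=\omega^{-1}M$. Put $\bar z^{\pm}=(1,\pm\sqrt{1-c^2},c)$.

For the current point $z$, write $(\rho_1,\rho_2,\rho_3)=-\omega(q+Cz)$. We have $\rho_2=-(1-\omega)y$. At $\bar z^\pm$, we also have $\rho_1=\alpha-(2-\omega)$ and $\rho_3=(\alpha+2-\omega)c$. Since $1<2-\omega<\alpha$, we may fix $c$ so close to $1$ that

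$$\rho_1>0,\qquad \rho_3(\alpha-1)>\rho_1(\alpha+1),\qquad y\ne0 \tag{6.2}$$

hold in a neighborhood of $\bar z^\pm$.

Under (6.2), any solution of the subproblem is nonzero. If its multiplier is $p/\omega$, then

$$(\alpha-p)x^+=\rho_1,\qquad (p-1)y^+=\rho_2,\qquad(\alpha+p)u^+=\rho_3.$$

The inequalities $x^+>0$ and $u^+\le x^+$, together with (6.2), force $1<p<\alpha$. In particular, $x^+=\|(y^+,u^+)\|$. On this interval the left side is strictly increasing in $p$, and the right side is decreasing. Hence the solution is unique, and $y^+$ has the sign opposite to that of $y$.

Being unique, this solution minimizes $\frac12v^TBv+(q+Cz)^Tv$ over $v\in\mathcal K^3$. Let $R=\operatorname{diag}(1,-1,1)$ and $P=(\omega^{-1}-1)\operatorname{diag}(\alpha,1,\alpha)\succ O$. Since $C=-PR$, the minimized function equals, up to a constant,

$$\hat\theta(v)+\tfrac12(v-Rz)^TP(v-Rz),$$

where

$$\hat\theta(v):=\tfrac12(\alpha-\tau)(v_1-1)^2+\tfrac12(\alpha+\tau)(v_3-c)^2+\tfrac12\tau\,v^TJv.$$

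Comparison with $v=Rz$ gives $\hat\theta(z^+)\le\hat\theta(Rz)=\hat\theta(z)$.

The compact sets $\{z\in\mathcal K^3\mid\hat\theta(z)\le\delta\}$ have nonempty interior and shrink to $\{\bar z^+,\bar z^-\}$ as $\delta\downarrow0$. For small $\delta$, condition (6.2) holds throughout such a set, so the set is invariant. It contains no solution, because $y$ changes sign at every step.

The last example adapts the construction of Powell [11] to second-order cones.

**Example 6.4** ($\omega=1$, any $\gamma$) Let $\mathcal K=\mathcal K^2\times\mathcal K^2\times\mathcal K^2$, with blocks $(x_i,y_i)$, and define

$$M_{ii}=\operatorname{diag}(9,-1),\qquad M_{ij}=-I\ \ (i\ne j),\qquad q_i=(-6,0).$$

On $\mathcal K$ we have

$$z^TMz\ge8\sum_ix_i^2-4\sum_{i<j}x_ix_j\ge4\sum_ix_i^2,$$

so $M$ is strictly copositive. Also $B_{ii}=M_{ii}$ and $s_0(B_{ii})=1$.

Continue the numbering of the blocks through the successive updates, so that $(x_{j+2},y_{j+2})$ is computed from the two preceding pairs. By (2.1),

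$$(9-s)x_{j+2}=6+x_j+x_{j+1},\qquad (s-1)y_{j+2}=y_j+y_{j+1}.$$

If $y_j+y_{j+1}\neq0$, there is exactly one admissible solution:

$$8x_{j+2}=6+x_j+x_{j+1}+|y_j+y_{j+1}|,\qquad y_{j+2}=\operatorname{sgn}(y_j+y_{j+1})\,x_{j+2}. \tag{6.3}$$

Put $e_j=x_j-1$, and suppose that

$$y_j=(-1)^jx_j,\qquad y_{j+1}=(-1)^{j+1}x_{j+1},\qquad e_j>e_{j+1}>e_j/4. \tag{6.4}$$

Then (6.3) gives $e_{j+2}=e_j/4$ and $y_{j+2}=(-1)^jx_{j+2}$. Hence (6.4) holds with $j+1$ in place of $j$.

The initial point with blocks $(1+2^{-j})(1,(-1)^j)$, $j=1,2,3$, satisfies (6.4). By the continuity of (6.3), all nearby points of $\mathcal K$ lead to (6.4) with $j=4$. For all these initial points, the accumulation points are

$$z=((1,\rho),(1,-\rho),(1,\rho)),\qquad \rho=\pm1.$$

At both of them $z_2^T(Mz+q)_2=2$, so neither is a solution.

We can now answer the question raised in the introduction.

**Theorem 6.1** *Fix $\omega>0$ and $\gamma\ge0$, and consider Algorithm 2.1 with the splitting (1.2).*

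(a) *Suppose that $\gamma=1$ and $1<\omega<2$. For every symmetric, strictly copositive $M$ with $B$ nonsingular, and for all $q$ and $z^0\in\mathcal K$, the algorithm is well defined and converges to a solution of (1.1).*

(b) *For every other pair $(\omega,\gamma)$, there is a problem (1.1) with $n\le6$, with $M$ and all $B_{ii}$ strictly copositive and $B$ nonsingular, that has the following property. From a nonempty open set of initial points, the generated sequence is uniquely determined and none of its accumulation points is a solution.*

*Unless $(\omega,\gamma)=(1,1)$, the problem in* (b) *can be chosen so that each subproblem encountered has exactly one solution. In that case no other selection rule avoids the failure.*

**Proof.** Part (a) is a case of Corollary 4.1. For (b), use Example 6.1 if $\omega\ge2$, and Example 6.2 if $\omega<2$ and $\gamma\ne1$. If $\gamma=1$, use Example 6.3 for $\omega<1$ and Example 6.4 for $\omega=1$. The subproblems encountered in the first three examples have unique solutions. ∎

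## 7 Concluding remarks

For positive definite problems, [5] establishes convergence on a two-dimensional region of parameters. For strictly copositive problems with $B$ nonsingular and admissible subproblem solutions, exactly the open segment $\gamma=1$, $1<\omega<2$ of that region survives.

The proof of Theorem 4.1 shows why. Negative curvature $\nu_2$ in a block costs $(2-\omega)\nu_2/\omega$ in the descent estimate, while the multiplier of an admissible solution returns at least $\nu_2/\omega$. The balance is positive precisely under overrelaxation.

Our necessity results concern guarantees over classes of problems, and a particular problem may converge for other parameters. We have not studied convergence rates or numerical performance. It would also be of interest to know whether an analogous criterion holds for semidefinite cones, where the multiplier is no longer a scalar.
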